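# Calendar Pricing and the Gain of Nonstationarity in Loss Systems with Reusable Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm rents out $c$ reusable units and loses the customers who find them all busy. The posted price determines both the arrival rate and the service rate, as in Jia, Shi, and Shen (2022). Demand is stationary, and we ask whether static pricing is the best policy that never observes the system. It is not. With price-dependent service rates, a periodic calendar of three prices can hold the occupancy at a prescribed level almost all the time. The largest advantage of a calendar is a factor $2-1/c$ over fixed prices and, over all $c$, a factor $19/15$ over randomized static prices. These factors equal the largest advantages of fully state-dependent pricing. With a common service rate, calendars strictly exceed the tight $15/19$ guarantee of static pricing. In large systems, they reduce the constant in the $\sqrt c$ revenue loss. We determine the optimal constant for a class of menus that includes all nondegenerate two-price menus.

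**Keywords:** pricing • reusable resources • loss systems • state-independent policies • periodic control • coupling analysis

## 1. Introduction

Parking operators, rental fleets, and cloud providers sell the same units repeatedly, and many publish their prices ahead of time. A published schedule can depend on the clock but not on the occupancy. When demand does not vary over time, there seems to be no reason for the schedule to vary either.

Jia et al. (2022) study a model in which a customer's service rate is set by the price posted on arrival. After a price change, old and new customers share the servers and leave at different speeds. The authors treat this transient as a "loss of nonstationarity" and keep it small by changing prices rarely. When prices are stable and all customers wait, they show that a fixed price is asymptotically optimal. When customers balk, they keep the best fixed price as their benchmark and identify it with the optimal state-independent policy. We ask whether a firm can instead profit from these transients, and by how much.

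### 1.1. Brief Problem Statement

We take the loss system in their model, where a customer balks whenever all units are busy. The rates are known. We compare the best long-run revenue of four nested policy classes:

- a *fixed price*;
- a *lottery*, which draws prices independently from one distribution;
- a *calendar*, whose price distribution is a predetermined function of time;
- a *dynamic policy*, which may use the whole history.

A calendar observes neither arrivals, departures, nor occupancy.

### 1.2. Main Results and Contributions

Our results fall into three groups.

a. *A calendar can reproduce the largest gain from observing the state.* We construct a calendar that holds the occupancy at any chosen interior level with probability close to one. This is impossible with a common service rate (Theorem 1). As a result, the worst-case ratios of calendars to fixed prices and to lotteries equal those of dynamic policies, for every $c\ge2$ (Theorem 2).

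b. *Calendars exceed the static guarantee.* Lotteries earn at least $15/19$ of the dynamic optimum, and this constant is tight. With a common service rate, calendars have a strictly larger universal guarantee. They can also beat every lottery on menus whose prices are all stable (Theorem 3).

c. *The optimal loss in large systems.* With a common service rate and a nondegenerate fluid relaxation, alternating two prices beats every lottery by order $\sqrt c$. If the lower of the two maximizes uncapacitated revenue, this calendar is optimal among all calendars up to $O(c^{1/3})$ (Theorem 4).

### 1.3. Literature Review

**1.3.1. Static Pricing of Reusable Resources.** Besbes et al. (2022) proved the $15/19$ guarantee. Elmachtoub and Shi (2023) extended it to several customer classes and general service times, and obtained the capacity-dependent constants in our Proposition 1. Balseiro et al. (2023) showed that static policies lose order $\sqrt c$ outside special cases, whereas occupancy-dependent prices can lose only $O(\log^2c)$. The state-independent policies in these papers are constant over time.

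**1.3.2. Calendars and Unobservable Queues.** The closest idea to ours is due to Ma et al. (2021). For nonreusable inventory and a finite horizon, they showed that a calendar should post the higher fluid price before the lower one. Our alternating calendar repeats that ordering in short cycles, in a system that has no deadline. Lin and Ross (2003) and Hassin and Ravner (2026) studied controllers that cannot see the queue but react to arrivals or blocking events. Calendars use none of this information.

**1.3.3. Nonstationary Queues and Periodic Control.** Ross (1978) conjectured that fluctuating arrival rates worsen congestion, and Svoronos and Green (1988) proved a result of this kind for single-server loss systems. We prove the multiserver inequality that we need in Appendix A. Davis et al. (1995) showed that Erlang insensitivity fails under time-varying arrivals. Theorem 3 uses the classical frequency test of periodic control (Bittanti et al. 1973). Katz et al. (2023) studied gains from periodic rates in Markov chains. To our knowledge, the value of calendars in a stationary loss system has not been studied.

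### 1.4. Structure of This Paper

Section 2 gives the model and benchmarks. Section 3 describes two calendars. Section 4 treats fixed capacity, Section 5 treats large systems, and Section 6 concludes. Complete proofs are in the appendices.

## 2. Problem Formulation

There are $c\ge2$ servers, initially idle. A *menu* is a finite set $\mathcal P$ of positive prices, together with rates $\lambda_p,\mu_p>0$. Under price $p$, customers arrive in a Poisson stream of rate $\lambda_p$. A customer who finds a free server holds it for an exponential time of rate $\mu_p$ and pays $p$ per unit time. Other customers are lost. The *load* of $p$ is $a_p=\lambda_p/\mu_p$, and $p$ is *stable* if $\rho_p=a_p/c<1$.

A policy chooses a distribution $\theta(t)$ on $\mathcal P$, so that price-$p$ customers arrive at rate $\theta_p(t)\lambda_p$. Let $N_p(t)$ count these customers in service, and let $N=\sum_pN_p$. The revenue of the policy is
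$$\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\sum_p pN_p(t)\,dt .$$

**Definition 1.** A *dynamic policy* is any predictable $\theta(\cdot)$. It is a *calendar* if $\theta(\cdot)$ is deterministic, a *lottery* if it is also constant, and a *fixed price* if that constant is a point mass. The suprema of revenue over these classes are
$$V^{\rm fix}\le V^{\rm lot}\le V^{\rm cal}\le V^{\rm dyn}.$$

Periodic calendars do not need randomization. Cut the period into short slots and divide each slot among the prices according to their average weights. As the slots shrink, the one-period transition matrix and the revenue converge to those of the original calendar.

When the service rate is common to all prices, we normalize it to one.

### 2.1. Static Benchmarks

Let $B(n,x)=(x^n/n!)/\sum_{k\le n}x^k/k!$ be the Erlang loss function, and define
$$\ell(x)=xB(c,x),\qquad C(x)=x-\ell(x),\qquad f(x)=\frac1{1-B(c,x)}=1+\frac xcB(c-1,x).$$
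Here $\ell$ is the lost load and $C$ is the carried load. It is classical that $C'>0$ and that $\ell$ is convex for any number of servers; the convexity also follows from Lemma A.1. Thus $f$ is convex and strictly increasing, and $f(x)\le1+x/c$. Its tangent $\alpha+\beta x$ at any $x_0>0$ therefore satisfies
$$0<\beta\le1/c,\qquad \alpha=f(x_0)^2C'(x_0)>0.\tag{1}$$
By the product form of the multiclass Erlang system, a lottery $\theta$ earns
$$\frac{\sum_p\theta_p\,p\,a_p}{f(\sum_p\theta_pa_p)}.\tag{2}$$

Put $G(c)=1/f(c-1)$. We have $G(2)=4/5$, $G(c)\ge G(3)=15/19$ for all $c$, and $G(c)\to1$ (Elmachtoub and Shi 2023, section 3).

**Proposition 1.** *For every menu, $V^{\rm dyn}\le V^{\rm lot}/G(c)$ and $V^{\rm dyn}\le(2-1/c)V^{\rm fix}$.*

These constants are due to Elmachtoub and Shi, and the averaging argument goes back to Besbes et al. We include a proof because our service rates depend on the price.

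**Proposition 2.** *A policy that posts one price at a time and changes it $S_T$ times in $[0,T]$ earns at most $TV^{\rm fix}+O(1+\mathbb ES_T)$ in expectation. The implied constant depends only on $c$ and the menu.*

Hence, whenever $V^{\rm cal}>V^{\rm fix}$, every algorithm with $o(T)$ price changes has linear regret against some calendar.

## 3. Pricing Calendars: Screening and Alternating

### 3.1. The Screening Calendar

Fix a target occupancy $n^*\in\{1,\dots,c-1\}$ and parameters $m,b,R>0$. For $X\sim\text{Poisson}(m)$, put
$$w_n=\mathbb P(X\le c-n-1),\qquad s=\sqrt{w_{n^*-1}w_{n^*}}.$$
We use three prices $p_1<p_2<p_3$ with rates
$$(\lambda_1,\lambda_2,\lambda_3)=(2R^2,R^2,1),\qquad(\mu_1,\mu_2,\mu_3)=(bs,R,2R).\tag{3}$$
For large $R$ the menu is *monotone*: a higher price brings fewer customers and shorter stays.

**Algorithm 1** (Screening Calendar). Repeat the following cycle of length one.

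1. Post $p_2$ for time $m/R^2$.
2. Post $p_1$ for time $b/(2R^2)$.
3. Post $p_3$ for the rest of the cycle.

Step 1 sends a burst of short jobs. A long job arriving in Step 2 is admitted only if the burst failed to fill the system. This is a rare event, and each additional free server multiplies its probability by at least $m/c$. The departure rate of long jobs is placed between two consecutive admission rates. Their number then drifts up below $n^*$ and down above it.

### 3.2. The Alternating Calendar

The second calendar uses two prices $p_l<p_h$ with $\rho_h<1<\rho_l$, a share $\vartheta\in(0,1)$, and a cycle length $\tau$.

**Algorithm 2** (Alternating Calendar). Repeat the following cycle.

1. Post $p_h$ for time $(1-\vartheta)\tau$.
2. Post $p_l$ for time $\vartheta\tau$.

A lottery blocks both kinds of customers with the same probability. Under Algorithm 2, a nearly full system drains while the high price is posted, so blocking falls mostly on low-price customers. Short cycles keep the additional idleness small.

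## 4. Performance Analysis of Calendars

### 4.1. Price-Dependent Service Rates

**Theorem 1.** *Fix $1\le n^*\le c-1$ and $\varepsilon>0$.*

1. *There are $m$ and $b$ such that the following holds for all large $R$. Under Algorithm 1, for a long-run fraction at least $1-\varepsilon$ of the time, $p_3$ is posted and the system holds exactly $n^*$ customers, all admitted at $p_1$.*
2. *With a common service rate, every calendar on every menu satisfies*
$$\mathbb P(N(t)=n^*)\le\frac{n^*+1}{2n^*+1}\le\frac23\qquad\text{for all }t.$$

**Theorem 2.** *For every $c\ge2$,*
$$\sup_{\rm menus}\frac{V^{\rm cal}}{V^{\rm lot}}=\sup_{\rm menus}\frac{V^{\rm dyn}}{V^{\rm lot}}=\frac1{G(c)},\qquad
\sup_{\rm menus}\frac{V^{\rm cal}}{V^{\rm fix}}=\sup_{\rm menus}\frac{V^{\rm dyn}}{V^{\rm fix}}=2-\frac1c .$$
*The suprema are approached by Algorithm 1 on monotone three-price menus.*

**Proof Sketch.** The number of long jobs approaches a birth–death chain with birth rates $w_n$ and death rates $sn$. This chain concentrates at $n^*$. With $n^*=c-1$, the firm keeps $c-1$ units rented cheaply and one unit free for rare high-price customers. This is the situation in which static pricing performs worst. Appendix C has the details. $\square$

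### 4.2. A Common Service Rate

A common service rate rules out this control of the occupancy, but calendars still help.

**Theorem 3.** *Consider menus with a common service rate.*

1. *Suppose that an optimal lottery has load $a$ and gives positive weight to two prices with different loads. If*
$$(1+a)B(c-1,a)>1,\tag{4}$$
*then $V^{\rm cal}>V^{\rm lot}$. Condition (4) holds whenever $c\ge3$ and $a\ge c-1$.*
2. *For every $c\ge3$,*
$$\inf_{\rm menus}\frac{V^{\rm cal}}{V^{\rm dyn}}>\inf_{\rm menus}\frac{V^{\rm lot}}{V^{\rm dyn}}=G(c).$$
*Consequently, there is an absolute $\delta>0$ such that $V^{\rm cal}\ge(15/19+\delta)V^{\rm dyn}$ for all capacities and all such menus.*

**Proof Sketch.** We perturb the load by $\epsilon\cos\omega t$. At high frequency, the second-order effect is a sum of terms that are positive under (4). For part 2, every menu on which lotteries are nearly worst possible allows such a perturbation, with a gain bounded away from zero. See Appendix D. $\square$

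For an example, let $c\ge3$ and let $\alpha+\beta x$ be the tangent of $f$ at $c-1$. Take two loads $a_p=c-1\pm\frac12$ with prices $\beta+\alpha/a_p$. Both prices are stable. By (2), the equal-weight lottery is optimal among lotteries, and Theorem 3 shows that a calendar beats it.

Thus the fixed-price upper bound in section 5.1 of Jia et al. (2022) does not hold in the loss system, even for state-independent policies and stable prices. This does not contradict their regret bounds when these are read as comparisons with the best fixed price.

## 5. Extension to Large Systems

### 5.1. An Upper Bound for All Calendars

**Proposition 3.** *With a common service rate, for every $c$,*
$$V^{\rm cal}\le\max_\theta\int_0^\infty C\Big(\sum_{p>y}\theta_pa_p\Big)\,dy .$$

The right side is the revenue of the best lottery in a system where a blocked arrival may evict the lowest-paying customer, if that customer pays less.

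### 5.2. Performance of the Alternating Calendar

Now fix the prices, the $\mu_p$, and the $\rho_p$, and let $a_p=c\rho_p$ with $c\to\infty$. The fluid upper bound on revenue is
$$V^{\rm LP}=\max\Big\{\sum_py_ppa_p:\ y\ge0,\ \sum_py_p\le1,\ \sum_py_pa_p\le c\Big\}.$$

**Assumption 1.** *There are $\alpha,\beta>0$ such that $p\rho_p\le\alpha+\beta\rho_p$ for all $p$, with equality at two prices $p_l,p_h$ satisfying $\rho_h<1<\rho_l$.*

This is the nondegenerate case in which both constraints bind, and it gives $V^{\rm LP}=(\alpha+\beta)c$. With $r^*=\max_pp\rho_p$, define
$$\bar p=\alpha+\beta,\qquad\underline p=\frac{\beta r^*}{r^*-\alpha}.$$
Because $p_l=\beta+\alpha/\rho_l$, we have $\beta<\underline p\le p_l<\bar p$. Moreover, $\underline p=p_l$ exactly when $p_l\rho_l=r^*$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $q>\beta$, put
$$\kappa(q)=\min_{z\in\mathbb R}\Big\{\beta z+q\,\frac{\varphi(z)}{\Phi(z)}\Big\}.$$
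Since $\varphi(z)/\Phi(z)>\max(0,-z)$, the minimum is attained and positive. It is strictly increasing in $q$.

**Theorem 4.** *Under Assumption 1,*
$$V^{\rm LP}-V^{\rm lot}=\kappa(\bar p)\sqrt c+O(1),\qquad V^{\rm LP}-V^{\rm cal}=\Theta(\sqrt c).$$
*If the service rate is common, then*
$$\kappa(\underline p)\sqrt c-O(1)\le V^{\rm LP}-V^{\rm cal}\le\kappa(p_l)\sqrt c+O(c^{1/3}),\tag{5}$$
*and Algorithm 2 attains the upper bound with $\tau=c^{-2/3}$. If in addition $p_l$ maximizes $p\rho_p$, which is automatic for two prices, then*
$$V^{\rm cal}=V^{\rm LP}-\kappa(p_l)\sqrt c+O(c^{1/3}).$$

**Proof Sketch.** With about $k$ arrivals per cycle, alternation adds $O(k)$ idle servers and blocks high-price customers at rate $O(\sqrt{c/k})$. We take $k=c^{1/3}$. The lower bound in (5) follows from Proposition 3. See Appendix E. $\square$

A blocked customer costs a lottery the average price $\bar p$, but costs the calendar only $p_l$. For prices $1$ and $2$ with utilizations $3$ and $1/2$, the loss falls from about $1.10\sqrt c$ to about $0.73\sqrt c$. If $\rho_l\to\infty$ with $\alpha$ and $\beta$ fixed, then $p_l\downarrow\beta$ and $\kappa(p_l)\to0$, while $\kappa(\bar p)$ is unchanged. A calendar can therefore remove an arbitrarily large share of the static loss.

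## 6. Conclusion

When customers balk, price changes can raise revenue even though they respond to nothing. With price-dependent service rates, the largest gain from a calendar equals the largest gain from full observation. With a common rate, calendars improve both the universal guarantee and the large-system loss of static pricing.

The screening calendar needs widely separated rates, so Theorem 2 describes a worst case and not a typical gain. Our proof gives no numerical value for $\delta$. The exact large-system constant remains open when service rates differ or when $\underline p<p_l$. We have also assumed that customers do not time their arrivals in response to the calendar.

## Appendix A. Preliminaries on Time-Varying Loss Systems

Consider a loss system with $c\ge1$ unit-rate servers and a bounded deterministic arrival intensity $\lambda(t)\ge0$. Its generator is $D+\lambda(t)A$, where
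$$Ag(n)=g(\min\{n+1,c\})-g(n),\qquad Dg(n)=n[g(n-1)-g(n)].$$
Let $M_T(\lambda)=\mathbb EN(T)$ for an initially empty system.

**Lemma A.1.**

1. *$M_T$ is concave in the function $\lambda$.*
2. *$|M_T(\lambda^1)-M_T(\lambda^0)|\le\sup_{0\le s\le T}\big|\int_s^T(\lambda^1-\lambda^0)\big|$.*
3. *If $T^{-1}\int_0^T\lambda\to x$ along a sequence $T\to\infty$, then $\limsup T^{-1}\int_0^T\mathbb EN(t)\,dt\le C(x)$ along that sequence.*

**Proof.** Put $v=\lambda^1-\lambda^0$. Fix $\epsilon\in[0,1]$, and let $P_{s,t}$ be the transition operators for the intensity $\lambda^0+\epsilon v$.

Couple the system with a copy that has one extra, tagged customer at time $s$. The two counts differ by one until the tagged customer leaves or the lower count reaches $c$. From then on they can be kept equal. Hence
$$AP_{s,t}g(n)=e^{-(t-s)}\,\mathbb E_{s,n}\big[Ag(N(t));\ N<c\text{ on }[s,t]\big].\tag{A.1}$$
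For $\iota(n)=n$, this gives $AP_{t,T}\iota=e^{-(T-t)}k_t$, where $k_t(n)=\mathbb P_{t,n}(N<c\text{ on }[t,T])$.

Let $\chi_t=\mathbf 1\{N<c\text{ on }[t,T]\}$. Duhamel's formula yields
$$\frac{d}{d\epsilon}M_T=\int_0^Tv(t)\,e^{-(T-t)}\,\mathbb E\chi_t\,dt.\tag{A.2}$$
The weight multiplying $v$ is nondecreasing and lies in $[0,1]$. Writing it as the integral of the indicators of its superlevel sets proves part 2.

Let $\sigma_t$ be the first time at or after $t$ when $N=c-1$, and put $\zeta_t=e^{-\sigma_t}\mathbf 1\{\sigma_t\le T\}$. In the coupling started at $t$, suppose that the lower copy avoids $c$ on $[t,T]$. The upper copy then reaches $c$ exactly when $\sigma_t\le T$ and the tagged customer is still present at $\sigma_t$. Therefore
$$-Ak_t(n)=e^t\,\mathbb E_{t,n}[\chi_t\zeta_t].$$
Applying Duhamel's formula and (A.1) again,
$$\begin{aligned}
\frac{d^2}{d\epsilon^2}M_T&=2\iint_{s<t}v(s)v(t)\,(P_{0,s}AP_{s,t}AP_{t,T}\iota)(0)\,ds\,dt\\
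&=-2e^{-T}\iint_{s<t}v(s)v(t)\,e^{s+t}\,\mathbb E[\chi_s\zeta_t]\,ds\,dt.
\end{aligned}$$
For $s<t$, we have $\chi_s=\chi_s\chi_t$ and $\zeta_t=\min(\zeta_s,\zeta_t)$. The second derivative thus equals
$$-e^{-T}\,\mathbb E\int_0^1\Big(\int_0^Tv(t)e^t\chi_t\mathbf 1\{\zeta_t>y\}\,dt\Big)^2dy\le0.$$
This proves part 1.

For part 3, fix a window length $w$. By (A.1), the state at time $t$ raises $\mathbb EN(t+w)$ by at most $ce^{-w}$ relative to an empty system. Concavity at the constant intensity $x$ then gives
$$\mathbb EN(t+w)\le ce^{-w}+M_w(x)+\int_0^wj(s)\,[\lambda(t+s)-x]\,ds,$$
where the weight $j$ comes from (A.2) and does not depend on $t$. The last term averages to zero over $t\in[0,T]$ along the given sequence. Finally, $M_w(x)\to C(x)$ as $w\to\infty$. Q.E.D.

## Appendix B. Proofs of Section 2.1

**Proof of Proposition 1.** Fix a policy. Take a sequence of horizons that attains its revenue and along which the following limits exist:
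$$y_p=\lim\frac1T\,\mathbb E\int_0^T\theta_p(t)\mathbf 1\{N(t)<c\}\,dt,\qquad\pi_n=\lim\frac1T\int_0^T\mathbb P(N(t)=n)\,dt.$$
Admissions and departures of each type differ by at most $c$. Hence the revenue is $V=\sum_py_ppa_p$, and
$$u:=\sum_py_p=1-\pi_c,\qquad\bar n:=\sum_py_pa_p=\sum_nn\pi_n.\tag{B.1}$$
These identities force $u>0$. By (2), the lottery $y/u$ earns $V/(uf(\bar n/u))$.

Let $\alpha+\beta x$ be the tangent of $f$ at $\bar n/u$. By (1),
$$uf(\bar n/u)=\sum_{n<c}\pi_n(\alpha+\beta n)+\beta c\pi_c\le\sum_{n<c}\pi_nf(n)+\pi_c.$$
Therefore
$$V\le V^{\rm lot}\Big[\sum_{n<c}\pi_nf(n)+\pi_c\Big]\le V^{\rm lot}f(c-1).\tag{B.2}$$
For the second bound, $pa_p\le V^{\rm fix}f(a_p)\le V^{\rm fix}(1+a_p/c)$. By (B.1), it follows that $V\le V^{\rm fix}(u+\bar n/c)\le(2-1/c)V^{\rm fix}$. Q.E.D.

**Proof of Proposition 2.** Under a fixed price, the finite chain $(N_p)_{p\in\mathcal P}$ can reach the empty state from every state. Its Poisson equation therefore has a bounded solution, with gain at most $V^{\rm fix}$. Apply Dynkin's formula on each interval of constant price. Each interval contributes a bounded boundary term. Q.E.D.

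## Appendix C. Proofs of Section 4.1

**Proof of Theorem 1.** Call a customer admitted at $p_i$ type $i$. The chain observed at the starts of cycles can reach the empty state in one step from every state. It therefore converges to a unique stationary law, and we work in the resulting periodic steady state.

*Step 1: $R\to\infty$.* The first two steps of a cycle last $\Delta=(m+b/2)/R^2$. For large $R$, a departure occurs during them with probability at most $2cR\Delta\to0$. At any fixed phase $t\in(0,1]$, the expected number of customers of types 2 and 3 is at most
$$ce^{-R(t-\Delta)}+\frac1{2R}\to0,\tag{C.1}$$
whatever the state at the start of the cycle.

Suppose that a cycle starts with $n$ customers, all of type 1. In the limit, the type-1 count first becomes
$$n+\min\{Y,(c-n-X)^+\},$$
where $X\sim\text{Poisson}(m)$ and $Y\sim\text{Poisson}(b)$ are independent. Each of these customers then survives the cycle independently with probability $e^{-bs}$.

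Call this kernel $P_b$. It has a unique invariant law $\nu^b$, because state $0$ is reachable in one step from every state. By (C.1), every limit point of the stationary law at cycle starts is supported on states with only type-1 customers. It is then invariant for $P_b$, so it equals $\nu^b$.

*Step 2: $b\to0$.* We have $P_b=I+b\Gamma+O(b^2)$, where $\Gamma$ is the irreducible birth–death generator with birth rates $w_n$ and death rates $sn$. Hence $\nu^b$ converges to the invariant law $\nu$ of $\Gamma$, which satisfies
$$\frac{\nu_{n+1}}{\nu_n}=\frac{w_n}{s(n+1)}.$$

*Step 3: $m\to\infty$.* For $1\le k\le c-1$,
$$\mathbb P(X\le k)\ge\sum_{i=1}^k\frac mi\,\mathbb P(X=i-1)\ge\frac mc\,\mathbb P(X\le k-1).$$
Thus $w_{n^*-1}/w_{n^*}\ge m/c$. Since $w_n$ is decreasing in $n$,
$$\frac{\nu_{n+1}}{\nu_n}\ge\frac{\sqrt{m/c}}{c}\quad(n<n^*),\qquad\frac{\nu_{n+1}}{\nu_n}\le\sqrt{c/m}\quad(n\ge n^*).$$
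It follows that $\nu_{n^*}\to1$.

The type-1 count changes during a cycle with probability at most $b(1+cs)$. By (C.1) and Fatou's lemma, the fraction of time in part 1 has lower limit at least $\nu^b_{n^*}-b(1+cs)$ as $R\to\infty$. Choosing $m$ large, then $b$ small, and then $R$ large proves part 1.

For part 2, write $n=n^*$ and $\pi_k(t)=\mathbb P(N(t)=k)$. The forward equation is
$$\dot\pi_n=\lambda(t)(\pi_{n-1}-\pi_n)+(n+1)\pi_{n+1}-n\pi_n.$$
If $\pi_n>(n+1)/(2n+1)$, then $\pi_{n\pm1}<n/(2n+1)$, so $\dot\pi_n<0$. Since $\pi_n(0)=0$, this level is never exceeded. Q.E.D.

**Proof of Theorem 2.** Proposition 1 gives the upper bounds. For the lower bounds, apply Theorem 1 with $n^*=c-1$. Given $\alpha,\beta>0$, attach to the rates (3) the prices
$$p_1=\beta,\qquad p_2=\beta+\varepsilon,\qquad p_3=\alpha/a_3=2R\alpha.$$
They are increasing for large $R$.

Type-1 customers yield revenue at least $(1-\varepsilon)\beta(c-1)$. Type-3 customers are admitted at rate at least $1-\varepsilon$, and each pays $\alpha$ on average. Therefore
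$$V^{\rm cal}\ge(1-\varepsilon)\,[\alpha+\beta(c-1)].\tag{C.2}$$

First let $\alpha+\beta x$ be the tangent of $f$ at $c-1$. Every price satisfies $pa_p\le\alpha+(\beta+\varepsilon)a_p$. Since $x/f(x)=C(x)\le c$, formula (2) gives $V^{\rm lot}\le1+\varepsilon c$. The right side of (C.2) is $(1-\varepsilon)/G(c)$.

Next let $(\alpha,\beta)=(1,1/c)$. Price $p_3$ earns at most $1$, and each other price earns at most $cp_2=1+\varepsilon c$. The right side of (C.2) is now $(1-\varepsilon)(2-1/c)$. Let $\varepsilon\to0$ in both cases. Q.E.D.

## Appendix D. Proofs of Section 4.2

A bar over a function of time denotes its average in periodic steady state. For real $\alpha,\beta$ and a positive periodic intensity $\lambda$, put
$$W(\lambda)=\overline{(\alpha+\beta\lambda(t))\,\mathbb P(N(t)<c)}.$$
For a constant intensity $x$, this is $W(x)=(\alpha+\beta x)/f(x)$.

**Lemma D.1.** *Suppose that $a>0$ satisfies (4), $\alpha+\beta a>0$, and $W'(a)=0$. Then $W(a+\epsilon\cos\omega t)>W(a)$ for every sufficiently large $\omega$ and, given $\omega$, all sufficiently small $\epsilon>0$.*

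**Proof.** Flow balance gives $W(\lambda)=\overline{\mathbb Er(N(t))}$, where $r(n)=\alpha\mathbf 1\{n<c\}+\beta n$. Let $Q=D+aA$, and let $\pi$ be its stationary law. Solve $QH=W(a)-r$ and put $\psi=AH$, so that $\psi(c)=0$.

Let $\pi^\lambda(t)$ be the periodic law under $\lambda$. Averaging the derivative of $\pi^\lambda(t)H$ over a period gives
$$W(\lambda)-W(a)=\overline{(\lambda(t)-a)\,\pi^\lambda(t)\psi}.\tag{D.1}$$
Taking $\lambda$ constant shows that $\pi\psi=W'(a)=0$.

For $\lambda=a+\epsilon\cos\omega t$, the periodic law is analytic in $\epsilon$, because the one-period transition matrix is analytic and irreducible. The forward equation gives
$$\pi^\lambda(t)=\pi+\epsilon\operatorname{Re}\big[e^{i\omega t}\pi A(i\omega-Q)^{-1}\big]+O(\epsilon^2).$$
Hence (D.1) equals
$$-\tfrac12\epsilon^2\,\pi AQ(\omega^2+Q^2)^{-1}\psi+O(\epsilon^3).$$
It suffices to show that $K:=-\pi AQ\psi$ is positive.

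We have $(\pi A)_n=\pi_n\phi(n)$, where $\phi(n)=n/a-\mathbf 1\{n<c\}$. Put $d_n=\psi(n)-\psi(n+1)$ for $n\le c-2$, and put $F_n=\sum_{k\le n}\pi_k$. By reversibility,
$$\begin{aligned}
K&=\sum_{n<c}a\pi_n[\phi(n+1)-\phi(n)][\psi(n+1)-\psi(n)]\\
&=-\sum_{n\le c-2}\pi_nd_n-(1+a)\pi_{c-1}\psi(c-1).
\end{aligned}$$
The identity $\pi\psi=0$ reads $F_{c-1}\psi(c-1)=-\sum_{n\le c-2}F_nd_n$. Since $\pi_{c-1}/F_{c-1}=B(c-1,a)$,
$$K=\sum_{n\le c-2}d_n\big[(1+a)B(c-1,a)F_n-\pi_n\big].$$
Each bracket is positive by (4).

It remains to show that $d_n>0$. Summing the Poisson equation gives $a\pi_n\psi(n)=\sum_{k\le n}\pi_k[W(a)-r(k)]$ for $n<c$. Using $\sum_{k\le n}k\pi_k=a(F_n-\pi_n)$, we obtain
$$\psi(n)=\beta-\frac{\alpha+\beta a}{a}\cdot\frac{B(c,a)}{B(n,a)},\qquad n<c.$$
Because $B(n,a)$ is strictly decreasing in $n$, every $d_n$ is positive. Q.E.D.

**Proof of Theorem 3.** *Part 1.* Shifting weight between the two prices moves the load $x$ through a neighborhood of $a$. It changes $\sum_p\theta_ppa_p$ along an affine function $\alpha+\beta x$ that is positive at $a$. Optimality gives $W'(a)=0$, so Lemma D.1 provides a better calendar.

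If $c\ge3$ and $a\ge c-1$, then
$$\frac1{B(c-1,a)}=\sum_{j=0}^{c-1}\frac{(c-1)!}{(c-1-j)!\,a^j}<c\le1+a.$$
The strict inequality holds because each term is at most one and the term $j=2$ is smaller than one. This proves (4).

*Part 2.* We first check that $G(c)$ is tight for lotteries. Let $\alpha+\beta x$ be the tangent of $f$ at $c-1$. Use price $\beta$ with load $R$ and price $\alpha R$ with load $1/R$. Then $V^{\rm lot}\le1$ by (2). Posting the low price exactly when $N\le c-2$ gives $\pi_{c-1}\to1$ as $R\to\infty$, with revenue tending to $\alpha+\beta(c-1)=1/G(c)$.

Now suppose that a sequence of menus, scaled so that $V^{\rm dyn}=1$, has $V^{\rm cal}\to G(c)$. Crediting each customer's expected payment on admission gives a finite Markov decision process with state $N$. Take an optimal stationary policy. Let it post $p_n$, with load $a_n$, in state $n$, and let $\pi$ be its stationary law.

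Since $V^{\rm lot}\le V^{\rm cal}$, inequality (B.2) forces $\pi_{c-1}\to1$. The balance equations $\pi_na_n=(n+1)\pi_{n+1}$ then give
$$a_{c-1}\to0,\qquad\sum_{n\le c-2}\pi_na_n\to c-1.$$
Along a subsequence, define new constants $\alpha,\beta\ge0$ by
$$\pi_{c-1}p_{c-1}a_{c-1}\to\alpha,\qquad\sum_{n\le c-2}\pi_np_na_n\to(c-1)\beta.$$
They satisfy $\alpha+(c-1)\beta=1$, so $W(c-1)=G(c)$.

There is a continuous positive periodic $\lambda$ with $W(\lambda)>G(c)$. If $W'(c-1)\ne0$, a constant intensity suffices. Otherwise, Lemma D.1 provides one.

Consider the calendar that gives weight $\pi_n\lambda(t)/(c-1)$ to $p_n$ for each $n\le c-2$, and the remaining weight to $p_{c-1}$. The remaining weight tends to one, so this calendar is eventually feasible. Uniformly in $t$, its load tends to $\lambda(t)$, and $\sum_p\theta_p(t)pa_p$ tends to $\alpha+\beta\lambda(t)$. Its revenue therefore tends to $W(\lambda)>G(c)$, a contradiction.

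Finally, $G(c)\to1$, so only finitely many capacities have $G(c)<4/5$. Each of them is at least three and has a calendar guarantee strictly above $G(c)\ge15/19$. This gives $\delta$. Q.E.D.

## Appendix E. Proofs of Section 5

**Proof of Proposition 3.** Take horizons that attain the calendar's revenue and along which the time average of $\theta(t)$ converges to some $\theta$. Let $N_{>y}=\sum_{p>y}N_p$.

This count increases only at arrivals with price above $y$, never exceeds $c$, and decreases at rate $N_{>y}$. It can therefore be coupled below the occupancy of a loss system fed only by those arrivals. By Lemma A.1, the upper limit of its time-averaged mean is at most $C(\sum_{p>y}\theta_pa_p)$. The result follows from $\sum_ppN_p=\int_0^\infty N_{>y}\,dy$, which is a finite sum. Q.E.D.

**Proof of Theorem 4.** We use the expansion
$$\ell(c-z\sqrt c)=\sqrt c\,\frac{\varphi(z)}{\Phi(z)}+O(1),\tag{E.1}$$
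which holds uniformly for bounded $z$ (see Jagerman 1974). It follows by applying Stirling's formula and the Berry–Esseen theorem to $B(c,x)=\mathbb P(Z=c)/\mathbb P(Z\le c)$, where $Z\sim\text{Poisson}(x)$.

*Loss of lotteries.* By (2), a lottery with load $x$ earns at most $(\alpha c+\beta x)/f(x)$. For $x\in[c\rho_h,c\rho_l]$, a mixture of $p_l$ and $p_h$ attains this value. At $x=c-z\sqrt c$ with bounded $z$, the value is
$$V^{\rm LP}-\sqrt c\,\Big[\beta z+\bar p\,\frac{\varphi(z)}{\Phi(z)}\Big]+O(1).$$
The bracket tends to infinity with $|z|$. Also, $(\alpha c+\beta x)/f(x)$ is quasiconcave, because $f$ is convex. Its maximum is therefore attained at bounded $z$, which proves the first claim.

The same argument, using the concavity of $\beta x-q\ell(x)$, gives
$$\max_{x\ge0}\,[\beta x-q\ell(x)]=\beta c-\kappa(q)\sqrt c+O(1),\qquad q>\beta.\tag{E.2}$$

*Order of the loss for arbitrary service rates.* Lotteries give the $O(\sqrt c)$ bound. For the converse, (B.1) and Assumption 1 show that a calendar loses at least
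$$\alpha c\pi_c+\beta(c-\bar n).\tag{E.3}$$
Assign a service time to every arrival, whether admitted or not. Let $Z$ count the arrivals in $(t,t+1]$ whose service would extend past $t+1$. Let $S$ count the customers present at both $t$ and $t+1$, and let $L$ count the customers lost in between.

Under a calendar, $Z$ is independent of $S$ and is Poisson with mean at least $c\min_p\rho_p\mu_pe^{-\mu_p}$. Its largest atom is $O(c^{-1/2})$, so $\mathbb E|S+Z-c|=\Omega(\sqrt c)$, uniformly over $t$ and over calendars. Moreover, $N(t+1)\le S+Z\le N(t+1)+L$, which gives
$$|S+Z-c|\le c-N(t+1)+L.$$
Averaging over $t$ yields $c-\bar n+c\pi_c\max_p\rho_p\mu_p=\Omega(\sqrt c)$. Hence (E.3) is $\Omega(\sqrt c)$.

*Lower bound in (5).* Let $q=\underline p$ and $x_y=\sum_{p>y}\theta_pa_p$. Put
$$\tilde x=\frac1q\int_0^qx_y\,dy=\sum_p\theta_pa_p\min\{1,p/q\}.$$
Since $\ell$ is nonnegative and convex,
$$\int_0^\infty C(x_y)\,dy\le\sum_p\theta_ppa_p-q\ell(\tilde x).$$
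Every price satisfies $p\rho_p\le\alpha+\beta\rho_p\min\{1,p/q\}$. For $p\ge q$, this is Assumption 1. For $p<q$, it follows from $p\rho_p(1-\beta/q)=p\rho_p\alpha/r^*\le\alpha$. Thus $\sum_p\theta_ppa_p\le\alpha c+\beta\tilde x$. Proposition 3 and (E.2) now give the bound.

*Upper bound in (5).* Let $z^*$ attain $\kappa(p_l)$, and put $x=c-z^*\sqrt c$. Run Algorithm 2 with $\vartheta a_l+(1-\vartheta)a_h=x$ and $\tau=c^{-2/3}$, and write $k=c\tau=c^{1/3}$. Let $b_l$ and $b_h$ be the long-run rates of lost customers at the two prices. The revenue is
$$\alpha c+\beta x-p_l(b_l+b_h)-(p_h-p_l)b_h.\tag{E.4}$$
The integral of $\lambda(t)-x$ over any interval is at most $\rho_lk$ in absolute value. By part 2 of Lemma A.1,
$$b_l+b_h=x-\overline{\mathbb EN(t)}\le\ell(x)+\rho_lk=O(\sqrt c).\tag{E.5}$$

Let $I$ be the steady-state number of idle servers at the start of a cycle. Generate departures by a unit-rate Poisson clock at each server. In one cycle there are $Y\sim\text{Poisson}(x\tau)$ arrivals and $Y'\sim\text{Poisson}(k)$ clock rings, and $Y,Y',I$ are independent. At least $Y-Y'-I$ customers are lost.

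The variable $Y-Y'$ has mean $o(1)$ and variance asymptotic to $2k$. By the central limit theorem, $\mathbb P(Y-Y'\ge2\sqrt k)$ is bounded away from zero. Combining
$$\tau(b_l+b_h)\ge\sqrt k\;\mathbb P(Y-Y'\ge2\sqrt k)\;\mathbb P(I\le\sqrt k)$$
with (E.5), we obtain
$$\mathbb P(I\le\sqrt k)=O\big(\tau\sqrt{c/k}\big).\tag{E.6}$$

Put $\gamma=\sqrt{\rho_h}<1$ and $U(i)=\gamma^{i+1}/(1-\gamma)$. During the high-price step, consider $U(c-N)$ plus the number of customers lost so far. With $i$ idle servers, an arrival raises this quantity by $\gamma^i$, including when $i=0$. A departure lowers it by $\gamma^{i+1}$. Its drift is therefore
$$c\gamma^{i+2}-(c-i)\gamma^{i+1}=\gamma^{i+1}[i-c(1-\gamma)]\le c\gamma^{c(1-\gamma)}.$$
Dynkin's formula and $U\ge0$ give
$$\tau b_h\le\mathbb EU(I)+\tau c\gamma^{c(1-\gamma)}\le\frac{\mathbb P(I\le\sqrt k)+\gamma^{\sqrt k}}{1-\gamma}+\tau c\gamma^{c(1-\gamma)}.$$
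By (E.6), $b_h=O(\sqrt{c/k})=O(c^{1/3})$. Substituting this bound, (E.5), and (E.1) into (E.4) shows that the revenue is at least $V^{\rm LP}-\kappa(p_l)\sqrt c-O(c^{1/3})$. Q.E.D.
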